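# Wrapped Certainty Equivalence Control for Decoupled Linear Gaussian Systems with Additive Actions and Bounded Individual Effort

Claude

*Autonomous unpublished manuscript*

***Abstract*— Two agents control decoupled linear Gaussian systems through the sum of their actions and share a quadratic cost. With exact and immediate local state observations, they are known to match a centralized controller. We ask how large their individual actions must be when the observations are noisy or delayed. For almost every system whose centralized LQG compensator is unstable, no finite effort suffices. With root-mean-square effort $L$, the least excess cost is $\Theta(1)$ for linear time-invariant policies, $\Theta(1/\log L)$ for linear time-varying policies, and $1/L$ up to logarithmic factors for general policies. The last rate is achieved without a communication link. The lower bound covers all nonlinear, randomized and history-dependent policies.**

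## I. Introduction

Teams of robots or vehicles often have separate dynamics and sensors but a common objective. Optimal control of such teams is difficult in general, so models in which decentralization costs nothing are valuable.

Wang, Heydaribeni, Koushanfar and Javidi [1] study one such model. Each of two agents observes its own subsystem, and both the dynamics and the cost depend on the sum of the two actions. Their Lemma 1 splits the centralized gain into two block columns, one for each agent. Their learning algorithm, FedCE, is built on this split. Asghari and Nayyar [2] show more generally that, over a finite horizon, linear policies attain the centralized cost when the agents' actions can substitute for each other. The Kalman filter also splits into local terms [3], so imperfect observations appear to be harmless.

In this paper, we ask how hard each agent has to push. A bounded sum can hide two large actions that almost cancel. This happens when the optimal compensator is itself unstable, which for some plants is unavoidable [4]. Feedback stabilizes the sum of the two local compensators, but nothing stabilizes their difference. One step of sensing delay in the scalar model of [1] can already cause this.

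The closest work on individually penalized inputs is that of Park and Sahai [5]. They approximate the optimal cost of scalar two-controller LQG problems within a constant factor. Their work follows Witsenhausen [6] and Mitter and Sahai [7] in showing that nonlinear signaling can outperform linear control; see [8] for recent signaling designs. A constant-factor estimate of the total cost does not tell us whether the centralized cost can be approached, or how fast. To our knowledge, that rate has not been studied.

Let $L^2$ bound the average of $\|u_1\|^2+\|u_2\|^2$. For generic systems of any dimension with an unstable compensator, our contributions are the following.

- We propose WrapCE, a policy with excess cost $\mathcal O(\log L/L)$ and no communication link.
- We prove that every policy has excess cost at least $1/(L(\log L)^{\mathcal O(1)})$. This remains true if the agents pool all their data on a schedule of density zero, such as that of FedCE.
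- We show that the best linear policy has excess cost $\Theta(1/\log L)$, and the best time-invariant one $\Theta(1)$. Linear policies therefore need exponentially more effort.

We take the model to be known. The lower bounds then apply to learning algorithms as well.

Section II reviews centralized control and Section III states the problem. Section IV presents WrapCE. Section V proves the bounds, and Section VI gives examples.

### A. Notation

We use $\|\cdot\|$ for the Euclidean and operator norms. A matrix is stable if its spectral radius is less than one. Constants depend only on the system and cost matrices. We write $f\lesssim g$ if $f\le\kappa g$ for a constant $\kappa$, and $f\asymp g$ if also $g\lesssim f$.

## II. Preliminaries

Consider the system

$$x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+\eta(t),\tag{1}$$

with $x(t)\in\mathbb R^n$ and independent white noises $w(t)\sim\mathcal N(0,I)$ and $\eta(t)\sim\mathcal N(0,V)$. The step cost is $c(t)=x(t)^\top Qx(t)+u(t)^\top Ru(t)$, and the average cost is $J=\limsup_T\frac1T\sum_{t<T}\mathbb E\,c(t)$.

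We treat two timings together. With *immediate* sensing, $u(t)$ may use measurements up to time $t$. With *delayed* sensing, it may use those up to time $t-1$.

**Assumption 1:** *$Q$ and $R$ are positive definite, $(A,B)$ is stabilizable, and $(A,C)$ is detectable. Either $V$ is positive definite, or $C=I$ and $V=0$.*

We recall the standard LQG solution [9]. Let $P$ be the stabilizing solution of the control Riccati equation, and put

$$H=R+B^\top PB,\qquad K=-H^{-1}B^\top PA,\qquad F=A+BK.$$

Let $\Sigma$ be the steady-state prediction error covariance, take $x(0)\sim\mathcal N(0,\Sigma)$, and put

$$S=C\Sigma C^\top+V,\qquad M=\Sigma C^\top S^{-1},\qquad A_0=A-AMC.$$

Both $F$ and $A_0$ are stable. The Kalman predictor is

$$p(t+1)=A_0p(t)+AMy(t)+Bu(t),\qquad p(0)=0.$$

Under every policy, the innovation $e(t)=y(t)-Cp(t)$ is $\mathcal N(0,S)$. It is independent of earlier measurements and of the policy's random seeds.

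The optimal action is $C_cp+Dy$. Here $(C_c,D)=(K-KMC,KM)$ with immediate sensing, and $(C_c,D)=(K,0)$ with delayed sensing. Define the *deviation* $v$ and the compensator matrices by

$$v=u-C_cp-Dy,\qquad A_c=A_0+BC_c,\qquad G=AM+BD.$$

Then $A_c+GC=F$ and

$$p(t+1)=A_cp(t)+Gy(t)+Bv(t).\tag{2}$$

Let $J^*$ be the optimal cost. For any policy with finite second moments, completing the square gives

$$\sum_{t<T}\mathbb E\,c(t)=TJ^*+\sum_{t<T}\mathbb E\,v(t)^\top Hv(t)+\operatorname{tr}(P\Sigma)-\mathbb E\,x(T)^\top Px(T).\tag{3}$$

## III. Problem Statement: Decentralized LQ control with bounded individual effort

Let $A,B,C,V$ be block diagonal with two blocks. Agent $i$ observes the block $y_i$ of $y$. It chooses an action $u_i$ in the full input space, and the plant receives

$$u(t)=u_1(t)+u_2(t).$$

The model of [1] is the case $C=I$, $V=0$ with immediate sensing.

A *policy* makes $u_i(t)$ a Borel function of agent $i$'s available measurements, a private random seed and a shared random seed. It is *linear* if $u_i(t)$ is a deterministic linear function of those measurements. A linear policy is *time-invariant* if the coefficient of $y_i(l)$ in $u_i(t)$ depends only on $t-l$. Define the effort and the least excess cost by

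$$\mathcal E=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big(\|u_1(t)\|^2+\|u_2(t)\|^2\big),\qquad \Delta(L)=\inf_{\mathcal E\le L^2}(J-J^*).$$

We write $\Delta_{\rm lin}$ and $\Delta_{\rm lti}$ for the infima over linear and linear time-invariant policies.

Let $M_i,D_i,G_i$ be the block columns of $M,D,G$ that multiply $y_i$. Under any policy, agent $i$ can compute its *shares*

$$p_i(t+1)=A_0p_i(t)+AM_iy_i(t)+Bu_i(t),\qquad v_i=u_i-C_cp_i-D_iy_i,\tag{4}$$

starting from $p_i(0)=0$. They satisfy $p=p_1+p_2$, $v=v_1+v_2$, and

$$p_i(t+1)=A_cp_i(t)+G_iy_i(t)+Bv_i(t).\tag{5}$$

The following is the known split [1], [2].

**Lemma 1:** *The policy $u_i=C_cp_i+D_iy_i$ has cost $J^*$. If $A_c$ is stable, then $\Delta_{\rm lti}(L)=0$ for all large $L$.*

*Proof:* Here $v_1=v_2=0$, so the plant follows the centralized closed loop and $y$ has bounded variance. If $A_c$ is stable, (5) bounds the variance of $p_i$, and hence of $u_i$. ∎

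In [1] we have $A_c=0$. The rest of this paper concerns the unstable case.

**Assumption 2:** *The spectral radius $\lambda$ of $A_c$ exceeds one, the eigenvalues of modulus $\lambda$ are semisimple, and $(A_c,G_i)$ is stabilizable for $i=1,2$.*

The last condition says that both sensors excite every unstable mode of the compensator. Section V-D shows that, for almost every system, either $A_c$ is stable or Assumption 2 holds.

Until then we assume both assumptions, and we use three consequences.

- We have $\|A_c^t\|\lesssim\lambda^t$.
- There are matrices $\Theta_i$ such that $\Psi_i=A_c+G_i\Theta_i$ is stable.
- There is a complex unit vector $f$ with $f^*A_c=\lambda_0f^*$ and $|\lambda_0|=\lambda$. By stabilizability, there is a real vector $\zeta$ with $f^*G_1\zeta\ne0$.

## IV. A Nonlinear Algorithm for Bounded Effort

Each agent runs a copy of the compensator:

$$u_i(t)=C_c\xi_i(t)+D_iy_i(t)+g_i(t),\qquad \xi_i(t+1)=A_c\xi_i(t)+G_iy_i(t),\tag{6}$$

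where $\xi_i(0)=0$ and $g_i$ is a signaling pulse. Time is divided into rounds of $k$ steps, and $\xi_i$ is overwritten at the end of each round. Put $\xi=\xi_1+\xi_2$, $g=g_1+g_2$ and $s=(p,\xi)$. Let $\chi(t)$ be the jump that an overwrite causes in $\xi(t)$, with $\chi(t)=0$ at other times.

**Lemma 2:** *Between overwrites,*

$$s(t+1)=\Phi s(t)+\begin{bmatrix}G\\G\end{bmatrix}e(t)+\begin{bmatrix}B\\0\end{bmatrix}g(t),\qquad \Phi=\begin{bmatrix}A+BDC&BC_c\\GC&A_c\end{bmatrix},\tag{7}$$

*and $\Phi$ is stable. Moreover,*

$$J-J^*\lesssim\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big(\|g(t)\|^2+\|\chi(t)\|^2\big).\tag{8}$$

*Finally, $CA^{r-1}B\neq0$ for some $r\ge1$.*

*Proof:* Substituting $y=Cp+e$ gives (7). In the coordinates $(p,\xi-p)$, the matrix $\Phi$ is block triangular with diagonal blocks $F$ and $A_0$. Including the overwrites, we have

$$(\xi-p)(t+1)=A_0(\xi-p)(t)-Bg(t)+\chi(t+1),\qquad v=C_c(\xi-p)+g.$$

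Thus $v$ is the output of a stable filter driven by $g$ and $\chi$, and (3) gives (8).

Suppose that $CA^jB=0$ for all $j\ge 0$. The reachable subspace $\mathcal R$ of $(A,B)$ then lies in $\ker C$, so $\mathcal R\times\{0\}$ is $\Phi$-invariant. On the quotient, $\Phi$ is block triangular with $A_c$ as a diagonal block. This contradicts $\lambda>1$. ∎

Our algorithm, WrapCE (Wrapped Certainty Equivalence), rests on three ideas.

**Key Idea 1, Wrapping:** The agents can subtract a vector from $\xi_1$ and add it to $\xi_2$ without affecting the plant. Since $\xi_1+\xi_2$ is of order one, they can choose this vector by rounding $\xi_1$ and $-\xi_2$ to a randomly shifted grid of mesh $\Lambda$. They disagree with probability $\mathcal O(1/\Lambda)$.

**Key Idea 2, Cancelling Pulses:** An undetected disagreement costs order $\Lambda^2$, so rounding alone fails. As in lattice binning [10], one parity per coordinate resolves the disagreement. Both agents apply their parities to the plant, with opposite signs. The pulses cancel, and add nothing to $J$, whenever the agents agree.

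**Key Idea 3, Recovery:** Occasional resets remove the effect of decoding errors. Periodic resets are used in [11] to prevent overflow in encrypted controllers.

### A. WrapCE Algorithm

Let $r$ be the least integer with $CA^{r-1}B\ne0$. After relabeling the agents if necessary, choose an input vector $b$ such that the second block of $CA^{r-1}Bb$ has norm one. By (7) and the minimality of $r$, a pulse $g(t)=b$ contributes a vector of norm one to $y_2(t+r)$.

Fix $\ell>r$ so large that

$$\|C\|\,\|Bb\|\sum_{j\ge\ell}\|\Phi^j\|\le\tfrac18,\qquad \|\Phi^{n\ell}\|\le\tfrac12.\tag{9}$$

Set $k=n\ell$ and $\rho=2\sqrt n\,\|A_c^k\|+1$. For a large integer $\Lambda$, let $\Pi$ be the projection onto the ball of radius $\rho\Lambda$. The pulse amplitude is $a=a_0\sqrt{\log\Lambda}$, where $a_0$ is a large constant.

---

**Algorithm 1** WrapCE

Run (6), with $g_i=0$ unless stated otherwise. Repeat the following epoch forever.

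*Recovery phase.* For $\lceil3\log_2\Lambda\rceil$ rounds, set $\xi_1=\xi_2=0$ at the end of the round.

*Wrapping phase.* For $\Lambda$ rounds, do the following, where $t_0$ is the start of the round.

1. Draw a fresh shared $\omega$, uniform on $[0,1]^n$. Put $z_1=\omega+\xi_1(t_0)/\Lambda$ and $z_2=\omega-\xi_2(t_0)/\Lambda$. Agent $i$ rounds $z_i$ to the nearest $q_i\in\mathbb Z^n$.
2. For $j=1,\dots,n$, at time $t=t_0+(j-1)\ell$, apply
$$g_1(t)=a\,(q_{1j}\bmod2)\,b,\qquad g_2(t)=-a\,(q_{2j}\bmod2)\,b.$$
If $\|y_2(t+r)\|>a/2$, agent 2 replaces $q_{2j}$ by the other of the two integers nearest to $z_{2j}$.
3. At time $t_0+k$, overwrite
$$\xi_1\leftarrow\Pi(\xi_1-\Lambda A_c^kq_1),\qquad \xi_2\leftarrow\Pi(\xi_2+\Lambda A_c^kq_2).$$

---

## V. Cost and Effort Analysis

### A. Performance of WrapCE

**Theorem 1 (Upper Bound):** *For large $\Lambda$, WrapCE has $\mathcal E\lesssim\Lambda^2$ and $J-J^*\lesssim\log\Lambda/\Lambda$. Hence $\Delta(L)\lesssim\log L/L$ for large $L$.*

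*Proof:* **Effort.** Let $s_m$ be the value of $s$ at the start of round $m$, and let $e_m$ be the largest $\|e(t)\|$ in that round. Every overwrite leaves $\|\xi_i\|\le\rho\Lambda$. By (7) and (9),

$$\|s_{m+1}\|\le\tfrac12\|s_m\|+\mathcal O(e_m+\Lambda).$$

Rounds have constant length. Therefore $s,\xi_i,u_i$ and $\chi$ have fourth moments $\mathcal O(\Lambda^4)$, uniformly in time. In particular, $\mathcal E\lesssim\Lambda^2$.

Setting $\xi=0$ does not increase $\|s\|$. In recovery rounds we thus have the stronger bound

$$\|s_{m+1}\|\le\tfrac12\|s_m\|+\mathcal O(e_m).\tag{10}$$

**Decoding.** Fix an epoch. Let $\mathcal G$ be the event that $\|s\|\le\Lambda^3$ at its start and that $\|e(t)\|\le\beta$ throughout it. Take $\beta$ to be a sufficiently large multiple of $\sqrt{\log\Lambda}$, chosen independently of $a_0$. Markov's inequality and Gaussian tails give $\Pr(\mathcal G^c)\lesssim\Lambda^{-8}$. By Cauchy–Schwarz, $\mathcal G^c$ contributes $\mathcal O(\Lambda^{-2})$ to the second moment of each $s(t)$ and $\chi(t)$.

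By (10), the wrapping phase begins with $\mathbb E\|s\|^2\lesssim1$, and with $\|s\|\lesssim\beta$ on $\mathcal G$. We claim that on $\mathcal G$ this phase has no jumps.

Suppose that there has been none before the current round. Then (7) gives $\|s(t)\|\lesssim\beta+a$ up to the end of the round. For large $\Lambda$,

$$\|z_1-z_2\|=\|\xi(t_0)\|/\Lambda<1/2.$$

So $q_{1j}$ is one of the two integers nearest to $z_{2j}$. The $j$th net pulse is zero if $q_{1j}=q_{2j}$ and is $\pm ab$ otherwise. Its contribution to $y_2(t+r)$ has norm $0$ or $a$, respectively.

Earlier pulses contribute at most $a/8$ by (9). The innovations and the state at the start of the phase contribute $\mathcal O(\beta)$, which is at most $a/8$ for large $a_0$. Agent 2 therefore finishes with $q_2=q_1$.

The two vectors projected in step 3 are now

$$\pm\Lambda A_c^k(z_i-q_1-\omega)+\mathcal O(a).$$

Each coordinate of $z_i-q_1-\omega$ has absolute value at most two, so both vectors lie in the ball of radius $\rho\Lambda$. The projections are inactive and the two corrections cancel. This proves the claim.

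**Cost.** A uniformly shifted unit grid separates two real numbers with probability at most their distance. Each pulse therefore satisfies

$$\mathbb E\|g(t)\|^2\lesssim a^2\,\mathbb E\|\xi(t_0)\|/\Lambda.\tag{11}$$

The bounds above give $\mathbb E\|\xi(t_0)\|\lesssim a$, so $\mathbb E\|g(t)\|^2\lesssim1$. Applying Minkowski's inequality to (7) on $\mathcal G$ now gives $\mathbb E\|s(t)\|^2\lesssim1$ throughout the wrapping phase, including its end. A second use of (11) gives $\mathbb E\|g(t)\|^2\lesssim a^2/\Lambda$.

It also follows that every epoch begins with $\mathbb E\|s\|^2\lesssim1$. By (10) and (7), each recovery jump has second moment $\mathcal O(1)$. One epoch thus contributes

$$\mathcal O\big(\log\Lambda+\Lambda\cdot a^2/\Lambda+\Lambda\cdot\Lambda^{-2}\big)=\mathcal O(\log\Lambda)$$

to the sum in (8), and it lasts at least $\Lambda$ steps. ∎

### B. A lower bound for all policies

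We first restrict attention to a finite window.

**Lemma 3:** *Suppose that $J\le J^*+\delta$ and $\mathcal E\le L^2$, where $0<\delta\le1\le L$. For every $W\ge1$ there is a time $t_0$ with*

$$\sum_{t=t_0}^{t_0+W-1}\mathbb E\|v(t)\|^2\lesssim W\delta,\qquad \mathbb E\|p(t_0)\|^2\lesssim1,\qquad \mathbb E\|p_1(t_0+W)\|^2\lesssim L^2.\tag{12}$$

*Proof:* Since $Q$ and $R$ are positive definite, the long-run averages of $\mathbb E\|x\|^2$, $\mathbb E\|y\|^2$ and $\mathbb E\|u\|^2$ are $\mathcal O(1)$. Since $A_0$ is stable, the averages of $\mathbb E\|p\|^2$ and $\mathbb E\|p_1\|^2$ are $\mathcal O(1)$ and $\mathcal O(L^2)$.

There are horizons $T\to\infty$ along which $\mathbb E\|x(T)\|^2$ is bounded. Along them, (3) bounds the average of $\mathbb E\|v\|^2$ by $\mathcal O(\delta)$. By Markov's inequality, at least half of the times $t_0<T-W$ satisfy (12) once such a $T$ is large. ∎

Condition on all seeds and all measurements before $t_0$. By Markov's inequality, we can fix their values so that (12) holds conditionally, with constants four times larger. Shift time so that $t_0=0$.

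A *history* $h_i$ is now a finite sequence of measurements of agent $i$ in the window. The shares $p_i$ and $v_i$ are deterministic functions of $h_i$. Any pair $h=(h_1,h_2)$ of histories of equal length determines $p$, $v$ and $e$. The true law $\mathbb P$ of this pair has density $\prod_t\varphi(e(t))$, where $\varphi$ is the $\mathcal N(0,S)$ density.

Regard histories as the vertices of a bipartite graph, and pairs as its edges. We will join two histories of agent 1 by a walk whose edges are all plausible under $\mathbb P$. If $v_1+v_2$ is small on every edge, then $v_1$ changes too little along the walk to contain the instability in (5). Chains of indistinguishable executions are familiar from the coordinated attack problem [12]. Here we must also control the law of every edge as the walk grows.

Call an extension of a pair *$\tau$-quiet* if $\|v\|\le\tau$ at all the new steps.

**Lemma 4 (Refining an Edge):** *There are constants $k_*$ and $U_0$ such that, for every $U\ge U_0$, there is $\kappa=\kappa(U)$ with the following property. For each $k\ge k_*$ there is a random sequence $\tilde y=(\tilde y_1,\tilde y_2)$ of $k$ measurements. For every pair $h$ that ends with $\|p\|\le U$, there is a walk, determined by $h$ and $\tilde y$, between the concatenations $h_1\tilde y_1$ and $h_2\tilde y_2$. Its length depends only on $k$ and $U$ and is at most $\kappa\lambda^k$. Each edge extends $h$ and satisfies the following for $0<\tau\le\lambda^{-k}/\kappa$.*

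*(a) If it is $\tau$-quiet, it ends with $\|p\|\le U$.*

*(b) Its law, restricted to $\tau$-quiet outcomes, is at most $\kappa\,\mathbb P(\cdot\mid h)$.*

*(c) It fails to be $\tau$-quiet with probability at most $\kappa\,\mathbb P(\text{not }\tau\text{-quiet}\mid h)$.*

*Proof:* Index the new steps by $j=0,\dots,k-1$. Draw independent $\tilde e(j)\sim\mathcal N(0,S)$, conditioned on

$$\|\tilde e(j)\|\le1+\min(j,k-j).\tag{13}$$

The probability of the joint conditioning event is bounded below uniformly in $k$. Put

$$\tilde p(0)=0,\qquad \tilde p(j+1)=F\tilde p(j)+G\tilde e(j),\qquad \tilde y(j)=C\tilde p(j)+\tilde e(j).$$

Then $\tilde p(j+1)=A_c\tilde p(j)+G\tilde y(j)$. By (13) and the stability of $F$, we have $\|\tilde p(k)\|\le U_1$ for a constant $U_1$. Take $U_0=2U_1+4$, and choose $k_*$ so that $\|\Psi_i^k\|\le1/4$ for all $k\ge k_*$. In the rest of this proof, constants may depend on $U$.

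Let $\bar p$ be the value of $p$ at the end of $h$. For $\alpha\in[0,1]$, let $h_i[\alpha]$ extend $h_i$ by the measurements

$$y_i(j)=\tilde y_i(j)+\alpha\,\Theta_i\Psi_i^j\bar p.$$

The walk is

$$h_1[0],\ h_2[1],\ h_1[\tfrac1N],\ h_2[1-\tfrac1N],\ \dots,\ h_1[1],\ h_2[0].$$

It has $2N+1$ edges. Each is a pair $(h_1[\alpha_1],h_2[\alpha_2])$ with $|1-\alpha_1-\alpha_2|\le1/N$.

Since $\Psi_i^j-A_c^j=\sum_{l<j}A_c^{j-1-l}G_i\Theta_i\Psi_i^l$, equation (2) on such an edge gives

$$p(j)=\tilde p(j)+(\alpha_1\Psi_1^j+\alpha_2\Psi_2^j)\bar p+(1-\alpha_1-\alpha_2)A_c^j\bar p+\sum_{l<j}A_c^{j-1-l}Bv(l).\tag{14}$$

Choose $N\asymp\lambda^k$ so that the third term has norm at most $\lambda^{j-k}$ whenever $\|\bar p\|\le U$. Let $\mathcal Q_j$ be the set of outcomes with $\|v(l)\|\le\tau$ for all $l<j$. For large $\kappa$, the fourth term also has norm at most $\lambda^{j-k}$ on $\mathcal Q_j$. A quiet edge therefore ends with $\|p(k)\|\le U_1+U/2+2\le U$. This proves (a).

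We have $e-\tilde e=(y-\tilde y)-C(p-\tilde p)$. By (14), there is a constant $\theta<1$ such that, on $\mathcal Q_j$,

$$\|e(l)-\tilde e(l)\|\lesssim\theta^l+\theta^{k-l}\qquad(l\le j).$$

These bounds are summable against (13), uniformly in $k$. Consequently,

$$\prod_{l\le j}\varphi(\tilde e(l))\lesssim\prod_{l\le j}\varphi(e(l))\quad\text{on }\mathcal Q_j.\tag{15}$$

The map from $\tilde e(0),\dots,\tilde e(j)$ to $y(0),\dots,y(j)$ is affine and triangular with unit Jacobian. The constructed density of these measurements is therefore at most a constant times the left side of (15), and it vanishes where (13) fails. The right side is their true conditional density.

Taking $j=k-1$ proves (b). For (c), apply the same comparison to the event that $j$ is the first step with $\|v(j)\|>\tau$, and sum over these disjoint events. ∎

**Theorem 2 (Lower Bound):** *There is a constant $\kappa_0$ such that, for all large $L$,*

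$$\Delta(L)\ge\frac1{L(\log L)^{\kappa_0}}.$$

*Proof:* Take a policy as in Lemma 3, and work in the conditioned window, with $W$ large.

**Blocks.** Divide the window into blocks $m=0,\dots,\bar m$ of lengths $k_m$, starting with $k_0=1$. When $W'$ steps remain, use a block of length $\lfloor W'/3\rfloor$ if $W'\ge3k_*$, and a final block of length $W'$ otherwise. Put $T_m=k_0+\dots+k_m$ and $T_{-1}=0$. Then $k_m\ge k_*$ for $m\ge1$, and

$$\bar m\lesssim\log W,\qquad T_m+2k_m\le W+6k_*.\tag{16}$$

**The walk.** At stage 0, draw one measurement $\tilde y$ uniformly from the unit ball. Form the two-edge walk

$$\tilde y_1,\quad \tilde y_2,\quad \tilde y_1+\zeta.$$

Since $\|p(0)\|\lesssim1$, the law of each edge is at most a constant times the true law. If $\|v(0)\|\le1$ on an edge, that edge ends with $\|p\|\le U$, for a constant $U\ge U_0$. Fix this $U$, and take $\kappa\ge2$ large enough for both stage 0 and Lemma 4.

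At stage $m\ge1$, draw a fresh $\tilde y$ of length $k_m$. Replace every edge by its walk from Lemma 4, reversed when necessary. All edges use the same $\tilde y$, so the pieces join into one walk. It has a deterministic number $N_m\le\kappa^{m+1}\lambda^{T_m}$ of edges.

At each stage $m\ge0$, stop and declare *failure* if some edge is not $\tau_m$-quiet, where

$$\tau_m=\sigma(2\kappa)^{-m-1}\lambda^{-k_m}$$

and $\sigma\in(0,1]$ is a constant chosen below.

**Failure is unlikely.** By induction using Lemma 4(a) and (b), the law of any given edge of stage $m$, restricted to no failure through that stage, is at most $\kappa^{m+1}\mathbb P$. By Lemma 4(c), Markov's inequality and (12), the probability that stage $m$ is reached and a given edge is not quiet is $\mathcal O(\kappa^{m+1}\tau_m^{-2}W\delta)$. A union bound and (16) give

$$\Pr(\text{failure})\lesssim W\delta\sum_{m\le\bar m}(2\kappa^2)^{2m+2}\lambda^{T_m+2k_m}\le W^{\mathcal O(1)}\lambda^W\delta.\tag{17}$$

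**Success forces a large share.** On success, the final endpoints $h_1,h_1'$ are histories of agent 1. They differ only in their first measurement, by $\zeta$.

Let $t$ lie in block $m$. The alternating sum of $v(t)=v_1(t)+v_2(t)$ over the edges of stage $m$ telescopes to the difference of $v_1(t)$ at the endpoints. Later stages only append to these endpoints. Hence

$$\|v_1(t;h_1')-v_1(t;h_1)\|\le N_m\tau_m\le\sigma2^{-m-1}\lambda^{T_{m-1}}.$$

By (5),

$$\lambda_0^{1-W}f^*\big(p_1(W;h_1')-p_1(W;h_1)\big)=f^*G_1\zeta+\sum_{t<W}\lambda_0^{-t}f^*B\big(v_1(t;h_1')-v_1(t;h_1)\big).$$

Block $m$ begins at time $T_{m-1}$, so the last sum has modulus at most $\sigma\|B\|\lambda/(\lambda-1)$. Choose $\sigma$ to make this at most $|f^*G_1\zeta|/2$. Then one of the endpoints has $\|p_1(W)\|\gtrsim\lambda^W$.

On success, the laws of the first and last edges are at most $\kappa^{\bar m+1}\mathbb P$. Markov's inequality and (12) now yield

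$$\Pr(\text{success})\lesssim\kappa^{\bar m+1}L^2\lambda^{-2W}.\tag{18}$$

**Conclusion.** Adding (17) and (18), we obtain a constant $\kappa_1\ge1$ such that

$$1\le W^{\kappa_1}\lambda^W\delta+W^{\kappa_1}L^2\lambda^{-2W}.$$

Take $W=\lceil\log_\lambda(L(\log L)^{\kappa_1})\rceil$. The second term is at most $1/2$ for large $L$. Therefore $\delta\gtrsim L^{-1}(\log L)^{-2\kappa_1}$. ∎

**Remark 1:** Suppose that the agents pool all their data at a fixed set of times of density zero. The proof of Lemma 3 supplies a window containing none of these times. We conditioned on the entire past, so Theorem 2 is unchanged. Thus any learning algorithm with such a schedule and finite effort has expected regret against $J^*$ that is not $o(T)$.

### C. Linear policies

Under a linear policy, all signals are causal linear functions of the innovations. Fix a window, relabeled $0,\dots,W-1$. Let $\mathcal V$ be the map from $e$ to $v$ on this window when all earlier innovations are zero.

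Fix $1<\nu<\mu<\lambda$ such that no eigenvalue of $A_c$ has modulus $\mu$. Write $\|z\|_\mu^2=\sum_{t<W}\mu^{-2t}\|z(t)\|^2$, and similarly for $\nu$.

**Lemma 5:** *There is a constant $\gamma>0$ such that, if $\mathcal V$ has gain at most $\gamma$ in both weighted norms, then $\mathbb E\|p_1(W)\|^2\gtrsim(\mu/\nu)^{2W}$.*

*Proof:* Measurements and innovations determine each other causally, so we may prescribe the measurements. Set all earlier measurements to zero, and let $y_1=(\zeta,0,0,\dots)$.

First take $y_2=0$, so that $p=p_1$. Solve (2) forward on the spectral subspace of $A_c$ with moduli below $\mu$, and backward from time $W$ on the complementary spectral subspace. Young's convolution inequality gives

$$\|p\|_\mu\lesssim1+\mu^{-W}\|p(W)\|+\|v\|_\mu.$$

Also $\|v\|_\mu\le\gamma\|e\|_\mu\lesssim\gamma(1+\|p\|_\mu)$. For small $\gamma$, it follows that

$$\|v\|_\mu\lesssim\gamma\big(1+\mu^{-W}\|p(W)\|\big).$$

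On the other hand, the identity

$$f^*G_1\zeta=\lambda_0^{1-W}f^*p(W)-\sum_{t<W}\lambda_0^{-t}f^*Bv(t)$$

gives $1\lesssim\mu^{-W}\|p(W)\|+\|v\|_\mu$. For small $\gamma$, we conclude that $\|p_1(W)\|\gtrsim\mu^W$.

Next keep $y_1$ and take $y_2(t)=\Theta_2p(t)$. This leaves $p_1(W)$ unchanged, since it depends only on $y_1$. Because $\Psi_2$ is stable,

$$\|e\|_\nu\lesssim1+\|p\|_\nu\lesssim1+\|v\|_\nu\le1+\gamma\|e\|_\nu.$$

So $\|e\|_\nu\lesssim1$ for small $\gamma$, and the unweighted norm of $e$ is $\mathcal O(\nu^W)$. The linear map from the window's innovations to $p_1(W)$ therefore has norm $\gtrsim(\mu/\nu)^W$. The true innovations are independent with covariance $S\succ0$, which proves the claim. ∎

**Theorem 3 (Linear Policies):** *For all large $L$, $\Delta_{\rm lin}(L)\asymp1/\log L$ and $\Delta_{\rm lti}(L)\asymp1$.*

*Proof:* **Time-varying lower bound.** Apply Lemma 3 with $W$ a large multiple of $\log L$. By (12), the Frobenius norm of $\mathcal V$ is $\mathcal O(\sqrt{W\delta})$. By causality, this bounds its gain on every initial segment of the window. Summation by parts gives the same bound for any decreasing weights. If $W\delta$ were below a small constant, Lemma 5 would contradict the last bound in (12). Hence $\delta\gtrsim1/\log L$.

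**Time-varying upper bound.** Run (6) without pulses, and reset $\xi_1=\xi_2=0$ every $k$ steps, as in [11]. For all large $k$ we have $\|\Phi^k\|\le1/2$, and resets do not increase $\|s\|$. Thus $\mathbb E\|s\|^2\lesssim1$ before and after resets, uniformly in time and in $k$. Now (8) gives $J-J^*\lesssim1/k$, and (6) gives $\mathcal E\lesssim\lambda^{2k}$. Take $k=\log_\lambda L-\mathcal O(1)$.

**Time-invariant lower bound.** Here $v(t)=\sum_{j\le t}X_je(t-j)$ for fixed matrices $X_j$, so $\mathbb E\|v(t)\|^2$ is nondecreasing. The proof of Lemma 3 gives $\sum_j\|X_j\|^2\lesssim\delta$. On every window, both weighted gains are at most

$$\sum_j\nu^{-j}\|X_j\|\lesssim\sqrt\delta.$$

If $\delta$ were below a small constant, Lemma 5 would make $\mathbb E\|p_1(W)\|^2$ grow exponentially in $W$. By (4), this is impossible with finite cost and effort.

**Time-invariant upper bound.** Let each agent stabilize its own subsystem with a local LQG controller. Both the cost and the effort are finite. ∎

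The benefit of time variation here parallels its known benefit in robust stabilization [13]. The three theorems also solve, to the same precision, an unconstrained team problem with a strictly convex quadratic cost.

**Corollary 1:** *As $\epsilon\downarrow0$, the infimum of $J+\epsilon\mathcal E-J^*$ is $\epsilon^{1/3}$ up to powers of $\log(1/\epsilon)$. Over linear policies it is $\Theta(1/\log(1/\epsilon))$, and over linear time-invariant policies it is $\Theta(1)$.*

*Proof:* The infimum equals $\inf_L(\Delta(L)+\epsilon L^2)$, and likewise for the two linear classes. Each excess cost is nonincreasing in $L$. Apply Theorems 1–3, considering $L\le\epsilon^{-1/3}$ and $L\ge\epsilon^{-1/3}$ separately. ∎

### D. Satisfying Assumption 2

**Lemma 6:** *Fix the dimensions and the timing. For almost every choice of the diagonal blocks of $A,B,C,V$ and of the matrices $Q,R$ that satisfies Assumption 1 with $V\succ0$, either $A_c$ is stable or Assumption 2 holds.*

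*Proof:* The parameter set is open. It is connected, because scaling $A$ down to zero preserves Assumption 1. The stabilizing Riccati solutions are real analytic on it, and hence so are $A_c$ and $G$.

It suffices to show that, almost everywhere, $A_c$ has distinct eigenvalues, $\det(I-A_c\otimes A_c)\ne0$, and both pairs $(A_c,G_i)$ are controllable. Each condition says that an analytic function is nonzero, so one example is enough.

Take $A$ diagonal with distinct entries $a_j\in(0,1)$, those in the first block being smaller than those in the second. Let $Q$ and the diagonal blocks of $B$ and $C$ have positive entries. Put $R=I/\epsilon$ and $V=I/\epsilon'$.

As $\epsilon'\to0$, we have $A_c\to F$. Also $G/\epsilon'$ tends to $A(I-A^2)^{-1}C^\top$ with delayed sensing, and to $F(I-A^2)^{-1}C^\top$ with immediate sensing. Furthermore,

$$F=A-\epsilon Z+\mathcal O(\epsilon^2),\qquad Z=BB^\top\Big(\sum_{j\ge0}A^jQA^j\Big)A,$$

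and $Z$ has positive entries. For small $\epsilon$, the eigenvalues of $F$ are distinct and lie in $(0,1)$.

It remains to check that $(F,z)$ is controllable for small $\epsilon$, when $z$ is a fixed vector that is positive on one block and zero on the other. Let $f_j$ be the left eigenvector of $F$ near the $j$th unit vector. If $z_j>0$, then $f_j^\top z=z_j+\mathcal O(\epsilon)$. Otherwise,

$$f_j^\top z=-\epsilon\sum_{l:\,z_l>0}\frac{Z_{jl}z_l}{a_j-a_l}+\mathcal O(\epsilon^2),$$

and all terms of the sum have the same sign. Thus $f_j^\top z\neq0$ for every $j$. All the required conditions persist for small $\epsilon'>0$. ∎

## VI. Examples

**One step of delay.** Take two scalar subsystems with exact state measurements, and let

$$A=2I,\qquad B=R=I,\qquad Q=\begin{bmatrix}2&1\\1&2\end{bmatrix}.$$

With immediate sensing this is an instance of [1], and finite effort attains $J^*$.

With delayed sensing, $M=I$, $G=2I$ and $A_c=K$. The Riccati equation separates along $(1,1)$ and $(1,-1)$, with solutions $3+2\sqrt3$ and $2+\sqrt5$. The corresponding eigenvalues of the symmetric matrix $A_c$ are $-\sqrt3$ and $-(1+\sqrt5)/2$. Neither eigenvector is orthogonal to a column of $G$, so Assumption 2 holds. No finite effort then matches a centralized controller with the same delay. Coming within $\delta$ of it takes root-mean-square effort $\exp(\Theta(1/\delta))$ with linear policies, and $1/\delta$ up to logarithms with WrapCE.

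**Noisy sensors without delay.** Let each subsystem be a minimal realization of $(z-2)/(z(z-3))$, with $V\succ0$. First take $Q$ and $R$ block diagonal. The parity argument of [4] applies to each loop. If $d_c$ is the characteristic polynomial of the local compensator, then the closed-loop characteristic polynomial takes the value $-2d_c(2)$ at $z=2$. Stability makes this value positive, so the monic polynomial $d_c$ has a root greater than two.

Hence $\lambda>1$ for all nearby system and cost matrices, including coupled costs. By Lemma 6, Theorems 1–3 apply to almost all of them.

Our bounds leave open the logarithmic factor in $\Delta(L)$, and the exceptional systems covered by neither Lemma 1 nor Assumption 2.
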